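# Quantitative Completeness of Collider Separation: State Size and Dependence Margins in Stationary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Collider separation (c-separation) is complete for cross-sectional conditional independence: every summary graph with self-loops carries a stationary process in which all c-connected triples are dependent. We ask how strong these dependences can be at the same time. The *margin* of a process is the smallest total variation distance from conditional independence among its c-connected triples. First, we construct graphs on $n$ vertices on which every ergodic process with $q$ states per vertex, of any finite Markov order, has margin at most $2\exp(-cn/\ln q)$, for an absolute constant $c>0$. Second, for $q\ge5$, every graph on $n$ vertices carries such a process, of high order, with margin at least $\exp(-7n/\ln q)/(6n^4)$. Thus, when the order is unrestricted, $\Theta(n/\log n)$ bits per vertex are necessary and sufficient for an inverse-polynomial margin on all graphs. For scalar Gaussian VAR(1) models, we give bounded-degree graphs on which *every* stable parameter has a c-connected partial correlation of size at most $4\cdot2^{-n/8}$. Conversely, margin $e^{-O(n)}$ is attained by a scalar VAR(1) whenever the only directed cycles are self-loops, and by a VAR(1) with two coordinates per vertex on any graph.

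**Keywords:** Summary graphs, Cross-sectional data, Strong faithfulness, Armstrong product, Lower bounds

## 1. Introduction

One cross-section of a stationary time series carries dependence accumulated over the whole past. Its conditional independence (CI) structure is described by *c-separation* on the summary graph, a rule in which only colliders can block a path (Niemiro and Rajkowski, 2023). Drazkowski (2026) proved that this rule is complete. Every summary graph with self-loops has a *witness*, a stationary process whose snapshot satisfies exactly the independences that the rule predicts. Almost every stable Gaussian VAR(1) on the graph is a witness. For a restricted class of graphs, that paper also describes a second construction, the *Armstrong product*, which runs one process per required dependence side by side.

Neither argument controls the size of the dependences. Size matters, because a dependence of strength $\delta$ cannot be detected by a general CI test from much fewer than $1/\delta$ snapshots. The natural strengthening of completeness would therefore provide a witness in which all predicted dependences are visible. If scalar states are too poor for this, one might hope that slightly larger states suffice. We determine the worst-case extent to which such a strengthening is possible.

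**Main results** We answer two questions about graphs on $n$ vertices with self-loops.

1. *Limits. Can a witness with small states make every predicted dependence strong?*
   No. On an explicit graph, every ergodic finite-order process with $q$ states per vertex has a c-connected triple within $2\exp(-cn/\ln q)$ of CI. For Gaussian VAR(1) models with $b$ coordinates per vertex, the same holds with $b$ in place of $\ln q$. The construction also shows that the number of bits used by the Armstrong product is optimal in the worst case, up to a constant factor. For scalar Gaussian models we prove an explicit inequality between partial correlations. (Section 3)

2. *Attainability. Is this the worst that can happen?*
   For finite states it is, up to the constant in the exponent and a polynomial factor. For $q\ge5$, every graph has a $q$-state witness, of high Markov order, with margin at least $\exp(-7n/\ln q)/(6n^4)$. Gaussian VAR(1) witnesses attain $e^{-O(n)}$. They use scalar states if the only directed cycles are self-loops, and two coordinates per vertex otherwise. (Section 4)

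Section 2 gives definitions and reviews earlier work. Appendix A discusses scope, and Appendices B and C contain the proofs.

## 2. Setting

**Summary graphs** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n\ge2$ vertices. Write $\mathrm{An}(v)$ for the ancestors of $v$, including $v$. A *process on $\mathcal G$ of order $p$* is a time-homogeneous process $(X_v(t))$ with the following property. Given the past, the coordinates at time $t$ are independent, and the law of $X_v(t)$ depends only on the last $p$ values of the parents of $v$. The *trek graph* $\widehat{\mathcal G}$ joins two distinct vertices when they have a common ancestor.

**Standing assumptions** Every vertex has a self-loop. We write $\mathcal F_q(\mathcal G)$ for the ergodic processes on $\mathcal G$, of any finite order, in which each coordinate takes at most $q$ values. *Ergodic* means that the law of the last $p$ states converges to the same stationary law from every initial condition. The *snapshot* $X=X(0)$ is taken under that law. Mutual information $I$ is measured in nats.

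### 2.1. Separation and margins

**Definition 1 (Connected triple)** *Let $i\ne j$ and $K\subseteq\mathcal V\setminus\{i,j\}$. The triple $(i,j,K)$ is* connected *if some $i$–$j$ path in $\mathcal G$ has all its colliders in $\mathrm{An}(K)$. Otherwise it is* c-separated.

We use the following characterization (Drazkowski, 2026, Theorem 5):

$$(i,j,K)\text{ is connected}\iff\widehat{\mathcal G}\text{ has an }i\text{–}j\text{ path with all interior vertices in }K.\tag{1}$$

For a c-separated triple, the set $\{i,j\}\cup K$ thus splits into two parts with no common ancestor, one containing $i$ and the other $j$. The parts are independent, so CI holds in all models considered here.

**Definition 2 (Margin)** *For random variables $S,T,O$, let $T'$ have the conditional law of $T$ given $O$ and be conditionally independent of $S$ given $O$. Put*

$$\Delta(S,T\mid O)=d_{\rm TV}\big(\mathrm{law}(S,T,O),\ \mathrm{law}(S,T',O)\big).$$

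*Write $\Delta(i,j\mid K)=\Delta(X_i,X_j\mid X_K)$. The* margin *$\Delta(X)$ is the minimum of $\Delta(i,j\mid K)$ over connected triples, or $1$ if there are none. Finally,*

$$\delta_n(q)=\min_{\mathcal G:\,|\mathcal V|=n}\ \sup_{X\in\mathcal F_q(\mathcal G)}\Delta(X).$$

A process is a witness exactly when its margin is positive. On finite state spaces, $\Delta$ is a continuous function of the law.

### 2.2. Stationary Gaussian VAR(1)

Let $\mathcal N_b(\mathcal G)$ consist of the stationary processes $X(t)=MX(t-1)+\varepsilon(t)$ with $X_v(t)\in\mathbb R^b$. Here $M$ has spectral radius below one, and its block $M_{vu}$ vanishes unless $u\to v$. The innovations $\varepsilon_v(t)$ are nondegenerate centered Gaussian vectors, independent over $v$ and i.i.d. over $t$. The strong completeness theorem of Drazkowski (2026) concerns $\mathcal N_1(\mathcal G)$. In that class, $\rho(i,j\mid K)$ denotes the partial correlation in the snapshot.

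### 2.3. Related work

Niemiro and Rajkowski (2023) proved soundness of c-separation and conjectured completeness. Boege et al. (2025) obtained both properties for stationary diffusions, Recke et al. (2026) developed trek rules for discrete Lyapunov models, and Drazkowski (2026) settled the discrete-time conjecture. These works distinguish only zero from nonzero dependence.

Zhang and Spirtes (2003) introduced strong faithfulness, which asks for a lower bound on the nonzero partial correlations. For Gaussian DAG models, Uhler et al. (2013) and Lin et al. (2014) estimated the *volume* of parameters that violate it. Boeken et al. (2024) showed that ordinary faithfulness is typical in nonparametric classes. Our question concerns the best model rather than a typical one, and our finite-state bound covers all transition mechanisms. The product construction for CI models goes back to Geiger and Pearl (1993).

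Decay of conditional dependence has been studied through information percolation (Polyanskiy and Wu, 2018; Abbe and Boix-Adserà, 2019), at high temperature (Zhang and Gopalakrishnan, 2025), and through conditional contraction coefficients (Hirche et al., 2026). Those results assume uniform control of, or special structure in, the local mechanisms. We can assume only that some observations carry little information *on average*. Our proof borrows the exchange of two independent copies from disagreement percolation (van den Berg, 1993). It also uses the fact that a posterior sample has the same joint law with the data as the truth (Nishimori, 2001). Chordless trek-graph paths, used in Section 4, already drive the proof of Drazkowski (2026).

## 3. Limits on the margin

The example is a row of hubs joined by parallel routes. The conditioning set selects a route, and the hubs cannot serve all routes at once.

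**Definition 3 (Route graph)** *For $w\ge2$ and $L\ge1$, the graph $\mathcal G_{w,L}$ has* hubs *$h_0,\dots,h_L$. For every $\ell\in[L]$ and $a\in[w]$ it has three further vertices, with edges*

$$h_{\ell-1}\leftarrow s_{\ell,a}\to m_{\ell,a}\leftarrow s'_{\ell,a}\to h_\ell .$$

*All self-loops are present. We call the $m_{\ell,a}$* connectors. Route $a$ *is the sequence $h_0,m_{1,a},h_1,\dots,m_{L,a},h_L$, and $K_a$ is the set of its interior vertices.*

The graph has $(3w+1)L+1$ vertices. By (1), all $w$ triples $(h_0,h_L,K_a)$ are connected. Fix the absolute constant $\eta=6^{-24}/8192$, which we have not optimized.

**Theorem 4 (Some route is almost blocked)** *Let $w\ge2b/\eta$. Suppose that $X\in\mathcal F_q(\mathcal G_{w,L})$ with $\ln q\le b$, or that $X\in\mathcal N_b(\mathcal G_{w,L})$. Then*

$$\min_{a\in[w]}\Delta(h_0,h_L\mid K_a)\le2^{-(L-1)/2}.$$

**Corollary 5** *There is an absolute constant $c>0$ such that $\delta_n(q)\le2\exp(-cn/\ln q)$ for all $n,q\ge2$. Likewise, for all $n\ge2$ and $b\ge1$, some graph $\mathcal G$ on $n$ vertices has $\Delta(X)\le2\exp(-cn/b)$ for every $X\in\mathcal N_b(\mathcal G)$.*

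For scalar Gaussian models, a determinant inequality gives much better constants.

**Theorem 6 (Scalar Gaussian models)** *Every $X\in\mathcal N_1(\mathcal G_{w,L})$ satisfies*

$$\prod_{a=1}^w|\rho(h_0,h_L\mid K_a)|\le(w-1)^{-wL}.$$

*Consequently, for $n\ge17$ there is a graph on $n$ vertices on which every stable scalar Gaussian VAR(1) has a connected triple with $|\rho|\le4\cdot2^{-n/8}$. Apart from self-loops, this graph is acyclic and has maximum degree at most $10$.*

On this graph almost every parameter is faithful, but no parameter is strongly faithful at a level above $4\cdot2^{-n/8}$.

**Proof idea.** The sources of different routes are independent, so a hub with a small state can be informative about only a few routes. Some route is therefore neglected by at least half of the interior hubs. It remains to show that these weak links multiply. This is the main difficulty, because the histories of the sources can be arbitrarily rich and conditioning can amplify rare events. We draw two conditionally independent histories and exchange their tails at each weak link. This bounds the dependence by the expectation of a product of local terms, which we estimate by a change of measure.

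### 3.1. Supporting results

**Lemma 7 (Few informative routes)** *Let $U_1,\dots,U_w$ be independent. Suppose that $H$ takes at most $e^b$ values, or that $H$ is a nondegenerate Gaussian vector in $\mathbb R^b$ that is jointly Gaussian with the (possibly infinite) sequences $U_a$. Then $I(H;U_a)>\eta$ for at most $b/\eta$ indices $a$.*

**Lemma 8 (Weak links multiply)** *Let $W_0,\dots,W_k$ be independent variables in standard Borel spaces, with $k\ge1$. Let $Y_r$ be a function of $W_r$, let $S$ be a function of $W_0$, and let $T$ be a function of $W_k$. Suppose that, given $W$, the variables $H_1,\dots,H_k$ are independent and the law of $H_r$ depends only on $(W_{r-1},W_r)$. If $I(H_r;W_{r-1},W_r)\le\eta$ for every $r$, then*

$$\Delta(S,T\mid Y_0,\dots,Y_k,H_1,\dots,H_k)\le2^{-k}.$$

### 3.2. Example

**Example 1 (The Armstrong product cannot be compressed)** Fix a route $a$. Let all sources $s_{\ell,a},s'_{\ell,a}$ emit i.i.d. fair bits. Let every vertex of the route output the sum modulo $2$ of the previous bits of its parents among these sources. All other vertices emit independent bits.

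The values along the route are uniform subject to having even sum. Hence this binary process of order one has $\Delta(h_0,h_L\mid K_a)=1/2$. The independent product of the $w$ processes uses $w$ bits per vertex and gives all $w$ triples dependence at least $1/2$, for every $L$.

By Theorem 4, any ergodic finite-order process with $\ln q\le\eta w/2$ leaves one of these triples with dependence at most $2^{-(L-1)/2}$. So keeping $w$ statements visible can require $\Omega(w)$ bits per vertex, although one bit suffices for each statement alone.

## 4. Matching witnesses

**Theorem 9 (Finite-state witness)** *For every graph $\mathcal G$ on $n$ vertices and every $q\ge5$, there is $X\in\mathcal F_q(\mathcal G)$, of some finite order, with*

$$\Delta(X)\ge\frac1{6n^4}\exp\Big(-\frac{7n}{\ln q}\Big).$$

Together with Corollary 5, this gives the trade-off.

**Corollary 10 (State size against margin)** *For all $n\ge2$ and $q\ge5$,*

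$$\frac1{6n^4}\exp\Big(-\frac{7n}{\ln q}\Big)\le\delta_n(q)\le2\exp\Big(-\frac{cn}{\ln q}\Big).$$

*In particular, $\ln q\ge n/\ln n$ gives $\delta_n(q)\ge n^{-11}/6$, while $\delta_n(q)\ge n^{-A}$ with $A>0$ forces $\ln q\ge cn/(A\ln n+\ln2)$.*

**Theorem 11 (Gaussian witness)** *There is an absolute constant $C$ such that the following hold for every graph $\mathcal G$ on $n$ vertices.*

1. *If the only directed cycles of $\mathcal G$ are self-loops, some $X\in\mathcal N_1(\mathcal G)$ has $|\rho(i,j\mid K)|\ge e^{-Cn}$ and $\Delta(i,j\mid K)\ge e^{-Cn}$ for all connected triples.*
2. *For arbitrary $\mathcal G$, some $X\in\mathcal N_2(\mathcal G)$ has $\Delta(X)\ge e^{-Cn}$.*

By Theorems 6 and 11, among graphs whose only directed cycles are self-loops, the best strong-faithfulness level of a scalar VAR(1) is $e^{-\Theta(n)}$ in the worst case.

**Proof idea.** For Theorem 9, each vertex owns a hidden sign. A vertex usually displays about $\log q$ signs of its ancestors up to a common flip. Such displays pass relative signs along a path and never reveal an absolute sign. There is a loss only at vertices with too many ancestors to display, and a chordless path has few of these.

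For Theorem 11, the obstacle is cancellation, which must be avoided for exponentially many triples. We draw the noise variances at random and condition on vertices in topological order. For a suitably chosen path, each step changes at most two of the covariances that matter. Each step then costs a constant factor in a negative moment.

### 4.1. Supporting results

**Lemma 12 (Ancestor budget)** *If $v_0,\dots,v_r$ is a chordless path in $\widehat{\mathcal G}$, then each vertex of $\mathcal G$ is an ancestor of at most two of the $v_p$. Hence $\sum_p|\mathrm{An}(v_p)|\le2n$.*

A *spin model* on $\mathcal G$ consists of independent fair signs $(\sigma_u)_{u\in\mathcal V}$ and outputs $(Y_v)$ in a finite alphabet. Given $\sigma$, the outputs are independent, and $Y_v$ has a law $\kappa_v(\cdot\mid\sigma_{\mathrm{An}(v)})$.

**Lemma 13 (A spin model with large margin)** *For every integer $k\ge1$, there is a spin model on $\mathcal G$ with $2^{2k-1}+2$ symbols and $\Delta(Y)\ge16^{-n/k}/(2en^4)$.*

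**Lemma 14 (Signalling)** *The output law of a spin model with $q-1$ symbols is a limit of snapshot laws of processes in $\mathcal F_q(\mathcal G)$.*

**Lemma 15 (Negative moment)** *There is an absolute constant $C_0\ge1$ with the following property. If $d$ is uniform on $[1,2]$, $\mu\in[0,1]$, and $\alpha,\beta,\gamma$ are real with $(\alpha,\gamma)\neq(0,0)$, then*

$$\mathbb E\,\Big|\alpha+\beta d-\frac{\gamma}{\mu+d}\Big|^{-1/4}\le C_0\max(|\alpha|,|\gamma|)^{-1/4}.$$

## 5. Conclusions

Completeness of c-separation can be made quantitative, at a price set by the size of the state. For $q\ge5$ and unrestricted finite order, the best margin available on all graphs is $\exp(-\Theta(n/\ln q))$, up to a polynomial factor. For scalar Gaussian VAR(1) models, exponentially weak dependences are unavoidable on some sparse graphs, whatever the parameters.

Three cases remain open. We do not know whether chains of order one attain the whole finite-state trade-off. We do not know whether scalar VAR(1) models attain $e^{-O(n)}$ on all graphs with feedback. We have also not matched the Gaussian bound $\exp(-cn/b)$ when $b$ grows with $n$.

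## Appendix A. Further discussion

### A.1. What follows for testing and discovery?

The law of $(X_i,X_j,X_K)$ is within $\Delta(i,j\mid K)$ of a law satisfying CI. A test that has level $\alpha$ over all CI laws therefore has power at most $\alpha+N\Delta(i,j\mid K)$ on $N$ independent snapshots.

This is not a lower bound for learning the trek graph. That graph is determined by marginal independences, while our triples have large conditioning sets. The bound limits how far c-connection can be read as a prediction of observable dependence.

### A.2. Does the obstruction need large degrees, or time?

It needs neither. The edges entering a hub can be replaced by a binary tree of relay vertices. This at most doubles the number of vertices and makes the maximum degree three, apart from self-loops. Each new vertex is an ancestor of one hub and of no connector, so the proof of Theorem 4 is unchanged.

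That proof uses only the representation (4) below. It therefore also applies to static Bayesian networks with $q$ states on the loopless route graph, where the same triples are d-connected.

### A.3. Must the witnesses leave edges unused?

No. The stationary law depends continuously on the transition probabilities of an ergodic finite chain, and on the coefficients of a stable VAR. A small perturbation makes every edge active and changes the margin arbitrarily little.

## Appendix B. Proofs for Section 3

### B.1. Informative routes and weak links

**Proof of Lemma 7.** In the finite case, independence of the $U_a$ gives

$$\sum_aI(H;U_a)\le I(H;U_1,\dots,U_w)\le b.$$

In the Gaussian case, normalize $H$ to have mean zero and identity covariance, and put $R_a=\operatorname{Cov}(\mathbb E[H\mid U_a])$. These conditional expectations are projections onto orthogonal subspaces, so $\sum_a\operatorname{tr}R_a\le b$. If $\operatorname{tr}R_a\le\eta$, then

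$$I(H;U_a)=-\tfrac12\ln\det(\mathrm{Id}-R_a)\le\operatorname{tr}R_a\le\eta,$$

because $-\ln(1-x)\le2x$ on $[0,1/2]$. In both cases the count follows. ∎

**Proof of Lemma 8.** Put $\epsilon=\sqrt{2\eta}=6^{-12}/64$ and $O=(Y,H)$. Let $P$ be the law of $(W,H)$. Let $Q$ be the law under which all $W_r$ and $H_r$ keep their marginals and are mutually independent.

The mutual informations are finite, so $(H_r,W_{r-1},W_r)$ has a density $\psi_r$ with respect to the product of its three marginals. We suppress the argument $H_r$ and write $\psi_r(W_{r-1},W_r)$, or just $\psi_r$. Then

$$\frac{dP}{dQ}=\prod_{r=1}^k\psi_r,\qquad\mathbb E_Q|\psi_r-1|\le\epsilon,$$

where the second statement is Pinsker's inequality.

For a law $R$ of $(W,H)$, let $R^{(2)}$ be the law of $(W,W',H)$, where $W'$ is a conditionally independent copy of $W$ given $O$. If $dR/dR_0=f$ and $z=\mathbb E_{R_0}[f\mid O]$, Bayes' formula gives

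$$\frac{dR^{(2)}}{dR_0^{(2)}}=\frac{f(W,H)f(W',H)}{z},\tag{2}$$

with value zero where $z=0$.

*Step 1: exchanging tails.* Define

$$g_r=\psi_r(W_{r-1},W_r)\,\psi_r(W'_{r-1},W'_r),\qquad\tilde g_r=\psi_r(W_{r-1},W'_r)\,\psi_r(W'_{r-1},W_r),$$

and $\theta_r=|g_r-\tilde g_r|/(g_r+\tilde g_r)$, with $0/0=0$. We claim that

$$\Delta(S,T\mid O)\le\mathbb E_{P^{(2)}}\prod_r\theta_r.\tag{3}$$

Let $\varphi$ be measurable with values in $[0,1]$. Put $\chi=\varphi(S,T,O)-\varphi(S,T',O)$, where $T'$ is computed from $W'_k$. Then $\Delta(S,T\mid O)$ is the supremum of $\mathbb E_{P^{(2)}}\chi$ over $\varphi$.

Under $Q^{(2)}$, the pairs $(W_r,W'_r)$ are independent of each other and of $H$, and each pair is exchangeable. For $1\le r\le k$, let $\tau_r$ exchange $W_j$ and $W'_j$ for all $j\ge r$. These maps commute, preserve $Q^{(2)}$, and fix $O$. The map $\tau_r$ changes the sign of $\chi$, exchanges $g_r$ and $\tilde g_r$, and fixes $g_j$ and $\tilde g_j$ for $j\ne r$.

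Apply (2) with $R=P$ and $R_0=Q$, and average over the $2^k$ compositions of these maps. This gives

$$\mathbb E_{P^{(2)}}\chi=\mathbb E_{Q^{(2)}}\Big[\frac\chi z\prod_r\frac{g_r-\tilde g_r}2\Big]\le\mathbb E_{Q^{(2)}}\Big[\frac1z\prod_r\theta_r\,\frac{g_r+\tilde g_r}2\Big]=\mathbb E_{P^{(2)}}\prod_r\theta_r.$$

The last equality is the same averaging, since every $\theta_r$ is invariant. This proves (3).

*Step 2: links with large density.* Put

$$\beta_r=\mathbf 1\{\psi_r(W_{r-1},W_r)>2\},\quad\beta'_r=\mathbf 1\{\psi_r(W'_{r-1},W'_r)>2\},\quad\gamma_r=\theta_r(1-\beta_r)(1-\beta'_r).$$

All three lie in $[0,1]$, and $\theta_r\le\beta_r+\beta'_r+\gamma_r$. We have

$$\mathbb E_P\beta_r=\mathbb E_Q[\psi_r\mathbf 1\{\psi_r>2\}]\le2\,\mathbb E_Q(\psi_r-1)_+=\mathbb E_Q|\psi_r-1|\le\epsilon.$$

For $A\subseteq[k]$, let $A^*$ consist of the first, third, fifth, and further alternate elements of $A$. The triples $(H_r,W_{r-1},W_r)$ for $r\in A^*$ are independent under $P$. Hence

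$$\mathbb E_{P^{(2)}}\prod_{r\in A}\beta_r\le\epsilon^{|A|/2}\le(64\epsilon)^{|A|/4}.$$

The same holds for $\beta'$, because $(W',H)$ also has law $P$.

*Step 3: the other links.* Let $Q_A$ have density $\prod_{r\notin A}\psi_r$ with respect to $Q$, and put $z_A=\mathbb E_{Q_A}[\prod_{r\in A}\psi_r\mid O]$. Then $\mathbb E_P[1/z_A]\le1$. By Cauchy–Schwarz and (2) with $R_0=Q_A$,

$$\Big(\mathbb E_{P^{(2)}}\prod_{r\in A}\gamma_r\Big)^2\le\mathbb E_{P^{(2)}}\Big[z_A\prod_{r\in A}\gamma_r^2\Big]\le\mathbb E_{Q_A^{(2)}}\prod_{r\in A}g_r\gamma_r^2\le4^{|A|}\,\mathbb E_{Q_A^{(2)}}\prod_{r\in A}\theta_r.$$

Cut the chain between $r-1$ and $r$ for every $r\in A$. Under $Q_A$, the resulting pieces, each with its $W$'s and interior $H$'s, and the variables $H_r$ for $r\in A$ are mutually independent. The observation $O$ splits in the same way, so this independence persists under $Q_A^{(2)}$.

Two consequences follow under $Q_A^{(2)}$. First, the $\theta_r$ for $r\in A^*$ are independent. Second, for $r\in A$, each of the four values of $\psi_r$ in $g_r$ and $\tilde g_r$ is evaluated at a triple with the product law.

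We also have $\theta_r\le\sum|\psi_r-1|$, where the sum is over these four values. This is clear if one of them is zero. Otherwise $\theta_r=|\tanh(\frac12\ln(g_r/\tilde g_r))|$, the function $|\tanh|$ is subadditive, and $|\tanh(\frac12\ln x)|=|x-1|/(x+1)$.

Thus $\mathbb E_{Q_A^{(2)}}\theta_r\le4\epsilon$ for $r\in A$, and

$$\mathbb E_{P^{(2)}}\prod_{r\in A}\gamma_r\le\big(4^{|A|}(4\epsilon)^{|A|/2}\big)^{1/2}=(64\epsilon)^{|A|/4}.$$

*Step 4: summation.* Expand $\prod_r(\beta_r+\beta'_r+\gamma_r)$ into $3^k$ terms. In each term, one of the three kinds of factor occurs at least $k/3$ times. Bound the other factors by one. By (3) and Steps 2 and 3,

$$\Delta(S,T\mid O)\le3^k(64\epsilon)^{k/12}=2^{-k}.\qquad∎$$

### B.2. Main theorem and corollary

**Proof of Theorem 4.** We may assume $L\ge2$. Suppose first that

$$X_v=f_v(\xi_u:u\in\mathrm{An}(v))\quad\text{for independent variables }\xi_u,\tag{4}$$

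and that either every $X_v$ takes at most $e^b$ values or we are in the Gaussian case. A Gaussian VAR snapshot has this form with $\xi_u=(\varepsilon_u(t))_{t\le0}$.

For $1\le\ell<L$, put $U_{\ell,a}=(\xi_{s'_{\ell,a}},\xi_{s_{\ell+1,a}})$. Call $h_\ell$ *weak for $a$* if $I(X_{h_\ell};U_{\ell,a})\le\eta$. By Lemma 7, each of these hubs is weak for at least $w/2$ routes. So some route $a$ has $k\ge(L-1)/2$ weak hubs. Let $H_1,\dots,H_k$ be their values, in order.

Deleting these hubs divides the route into $k+1$ nonempty stretches, numbered from $0$. Let $W_r$ collect the $\xi_u$ for all ancestors $u$ of stretch $r$. Only consecutive vertices of a route share ancestors, so the $W_r$ are independent. Let $Y_r$ collect the values of the vertices of stretch $r$ that lie in $K_a$. Put $S=X_{h_0}$ and $T=X_{h_L}$.

If $H_r=X_{h_\ell}$, then one component of $U_{\ell,a}$ belongs to $W_{r-1}$ and the other to $W_r$. The remaining arguments of $H_r$ occur in no $W_j$ and in no other $H_j$. Hence the conditional independence assumptions of Lemma 8 hold, and

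$$I(H_r;W_{r-1},W_r)=I(H_r;U_{\ell,a})\le\eta.$$

The lemma gives $\Delta(h_0,h_L\mid K_a)\le2^{-k}\le 2^{-(L-1)/2}$.

Now take a process in $\mathcal F_q$ and start it from a deterministic history. Let $\xi_u$ be the sequence of independent uniform variables used to sample the transitions of $u$. By induction, $X(t)$ has the form (4) for every $t$. Some route therefore satisfies the bound for infinitely many $t$. Ergodicity and continuity of $\Delta$ transfer the bound to the stationary snapshot. ∎

**Proof of Corollary 5.** In the finite case put $b=\ln q$. Take $w=\lceil2b/\eta\rceil$, so that $m:=3w+1\le7b/\eta$. Let $L=\lfloor(n-1)/m\rfloor\ge n/m-1$.

If $L\ge1$, pad $\mathcal G_{w,L}$ to $n$ vertices with isolated vertices. Theorem 4 bounds the margin by $2\cdot2^{-n/(2m)}$. If $L=0$, this bound exceeds one and holds trivially. So $c=\eta\ln2/14$ works. ∎

### B.3. The scalar inequality

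**Proof of Theorem 6.** Scale all variances to one. Distinct hubs are uncorrelated, as are distinct connectors. Among the hubs, $m_{\ell,a}$ can be correlated only with $h_{\ell-1}$ and $h_\ell$. Call these correlations $x_{\ell,a}$ and $y_{\ell,a}$.

Let $B_a$ be the $(L+1)\times L$ covariance matrix between the hubs and the connectors of route $a$. Given those connectors, the hubs have the tridiagonal covariance matrix $\Gamma_a=\mathrm{Id}-B_aB_a^\top$. Given all connectors, their covariance is $\mathrm{Id}-\sum_{a'}B_{a'}B_{a'}^\top\succ0$. Hence

$$\Gamma_a\succ\sum_{a'\ne a}B_{a'}B_{a'}^\top.\tag{5}$$

Put $\alpha_a=|\prod_\ell x_{\ell,a}|^{2/L}$ and $\beta_a=|\prod_\ell y_{\ell,a}|^{2/L}$. Let $\Gamma_a^-$ be $\Gamma_a$ without its last row and column, and $\Gamma_a^+$ the same without the first. The entries of $\Gamma_a$ next to the diagonal are $-x_{\ell,a}y_{\ell,a}$. The cofactor formula for $\rho_a=\rho(h_0,h_L\mid K_a)$ gives

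$$\rho_a^2=\frac{(\alpha_a\beta_a)^L}{\det\Gamma_a^-\,\det\Gamma_a^+}.$$

We may assume that all $\alpha_a,\beta_a$ are positive, since otherwise some $\rho_a$ vanishes.

Deleting the last row of $B_a$ leaves a triangular matrix with determinant $\prod_\ell x_{\ell,a}$. Deleting the first row leaves one with determinant $\prod_\ell y_{\ell,a}$. By Minkowski's determinant inequality, $\det^{1/L}$ is superadditive on positive semidefinite $L\times L$ matrices. With (5), this yields

$$|\rho_a|^{2/L}\le\frac{\alpha_a}{\sum_{a'\ne a}\alpha_{a'}}\cdot\frac{\beta_a}{\sum_{a'\ne a}\beta_{a'}}.$$

The arithmetic–geometric mean inequality gives $\prod_a\sum_{a'\ne a}\alpha_{a'}\ge(w-1)^w\prod_a\alpha_a$, and likewise for $\beta$. Multiplying over $a$ proves the first claim.

For the second claim, take $w=5$ and $L=\lfloor(n-1)/16\rfloor$, and pad with isolated vertices. Then $\min_a|\rho_a|\le4^{-L}\le4\cdot2^{-n/8}$. ∎

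## Appendix C. Proofs for Section 4

**Proof of Lemma 12.** Three path vertices with a common ancestor would form a triangle in $\widehat{\mathcal G}$. A chordless path contains no triangle. Summing over ancestors gives the bound. ∎

### C.1. Finite-state witnesses

**Proof of Lemma 13.** Arrange $\mathrm{An}(v)$ in an array with $k$ columns and $g_v=\lceil|\mathrm{An}(v)|/k\rceil$ rows, repeating entries to fill it. Vertex $v$ produces one of two kinds of symbol.

- With probability $1/n$, it outputs an *odd* symbol: the sign $\sigma_u$ of a uniformly chosen $u\in\mathrm{An}(v)$.
- Otherwise it outputs an *even* symbol. It chooses two rows independently and uniformly, concatenates their signs, and outputs this vector in $\{\pm1\}^{2k}$ up to a global flip.

The random choices are not displayed. There are $2+2^{2k-1}$ symbols.

Fix a connected triple $(i,j,K)$. By (1), there is a chordless path $i=v_0,\dots,v_r=j$ in $\widehat{\mathcal G}$ with interior in $K$. For $1\le p\le r$, choose a common ancestor $u_p$ of $v_{p-1}$ and $v_p$.

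Let $o_v$ be the sign shown by $v$ if its symbol is odd, and zero otherwise. Let $E$ be the event that all symbols in $K$ are even. For $1\le p<r$, suppose that $u_p$ and $u_{p+1}$ occur in columns $x$ and $y$ of the array of $v_p$. On $E$, let $\phi_p$ be the product of entries $x$ and $k+y$ of $Y_{v_p}$. This product is unaffected by the flip. Define

$$\Phi=o_i\,o_j\,\mathbf 1_E\prod_{p=1}^{r-1}\phi_p\in[-1,1].$$

On $E$, the conditional law of $\sigma$ given $Y_K$ is invariant under $\sigma\mapsto-\sigma$. The function $\mathbb E[o_i\mid\sigma,Y_K]=\mathbb E[o_i\mid\sigma]$ is odd in $\sigma$. Hence $\mathbb E[o_i\mid Y_K]=0$ on $E$. So $\Phi$ has mean zero under the comparison law in Definition 2, and

$$2\Delta(i,j\mid K)\ge\mathbb E\Phi.$$

Next, $\mathbb E[\Phi\mid\sigma]$ is a combination of monomials in $\sigma$ with nonnegative coefficients. Every monomial has mean $0$ or $1$. One of its terms is

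$$\sigma_{u_1}(\sigma_{u_1}\sigma_{u_2})\cdots(\sigma_{u_{r-1}}\sigma_{u_r})\sigma_{u_r}=1,$$

with coefficient at least $n^{-4}(1-1/n)^{|K|}\prod_{p=1}^{r-1}g_{v_p}^{-2}$.

We have $(1-1/n)^{|K|}\ge1/e$. Since $\lceil x\rceil\le2^x$ for $x>0$, Lemma 12 gives $\prod_pg_{v_p}^2\le16^{n/k}$. Thus $\mathbb E\Phi\ge16^{-n/k}/(en^4)$. ∎

**Proof of Lemma 14.** We use one extra symbol $*$ to broadcast the signs at rare times. Identify $\mathcal V$ with $[n]$. For $u\in\mathrm{An}(v)\setminus\{v\}$, let $\pi(u,v)$ precede $v$ on a shortest directed path from $u$ to $v$.

A *message* is a maximal run of stars in the trajectory of one vertex. A run of length $2u-1$ has label $u$ and sign $+$. A run of length $2u$ has label $u$ and sign $-$. A message *finishes* when the next ordinary symbol appears.

Fix $\epsilon\in(0,1)$ and put $N=\lceil\epsilon^{-2}\rceil$. At time $t$, vertex $v$ acts as follows.

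1. If $X_v(t-1)\ne*$ and some $\pi(u,v)$ finished a message with label $u$ at time $t-1$, then $v$ starts a copy of it. If there are several such $u$, it takes the least.
2. If $X_v(t-1)\ne*$ and rule 1 does not apply, then with probability $\epsilon$ it starts a message with label $v$. After $2v-1$ stars, a fair coin decides whether to add one more.
3. If $X_v(t-1)=*$, it ends the run if the run has length at least $2n$. Otherwise it checks whether rule 1 applied at the start of the run, and accordingly continues the run as a copy or as its own message. A run that has reached or passed its prescribed length is ended.
4. Whenever $v$ writes no star, it draws a fresh symbol from $\kappa_v$. In place of $\sigma_u$ it uses the sign of the last message with label $u$ that $v$ itself finished in the previous $N$ steps, or $+$ if there is none.

These rules read only the last $p=N+4n+4$ symbols of the parents of $v$, which include $v$. They define a process on $\mathcal G$ of order $p$. We realize it with independent alarms of probability $\epsilon$, fair coins, and sampling variables at every $(v,t)$.

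Put $\Lambda=10n^2$. From any history, all runs and pending copies die out within $\Lambda$ steps without an alarm. Indeed, runs in progress end within $2n$ steps. Each later copy takes at most $2n+1$ steps and is made one step further from the vertex named by its label.

If no alarm rings for $\Lambda+2p$ steps, the last $p$ states are independent samples drawn with all signs $+$, whatever the initial history. This is Doeblin's condition, so the process is ergodic.

In the stationary process, let $t_u\le0$ be the time of the last alarm of $u$. As $\epsilon\to0$, the following event has probability tending to one: every $t_u$ lies in $[-N,-\Lambda]$, and no other alarm of any vertex rings within $\Lambda$ steps of it.

On this event, $u$ starts a message at time $t_u$, and all its descendants copy it undisturbed before time $0$. No later message has label $u$, and no star is written at time $0$. Given the alarms, the signs of these $n$ messages are independent and fair. Conditionally on the event, the snapshot therefore has exactly the law of $Y$. ∎

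**Proof of Theorem 9.** Let $k\ge1$ be the largest integer with $2^{2k-1}+3\le q$. Then $q\le2^{2k+1}+2\le10^k$. Since $\ln16\cdot\ln10<7$, we get $16^{-n/k}\ge\exp(-7n/\ln q)$. Apply Lemmas 13 and 14. As $2e<6$ and the margin is continuous, a sufficiently close approximation has the stated margin. ∎

### C.2. Gaussian witnesses

**Proof of Lemma 15.** Put $z=\mu+d\in[1,3]$. The expression equals $f(z)/z$, where $f(z)=\beta z^2+(\alpha-\beta\mu)z-\gamma$. The largest absolute coefficient $\|f\|$ is at least $\max(|\alpha|,|\gamma|)/2$. Factoring over the at most two complex roots $\zeta$ of $f$ gives

$$|f(z)|\ge\|f\|\prod_\zeta\frac{|z-\zeta|}{1+|\zeta|}.$$

The integral $\int_1^3\big((1+|\zeta|)/|z-\zeta|\big)^{1/2}dz$ is at most $4\sqrt7$ if $|\zeta|\le6$, and at most $2\sqrt{7/3}$ otherwise. Cauchy–Schwarz completes the proof. ∎

**Proof of Theorem 11.** Assume first that the only directed cycles are self-loops.

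*Step 1: the model.* Remove the self-loops and let $\mathcal H$ be the transitive reduction of the remaining DAG. It has the same ancestor sets as $\mathcal G$. Write $\deg(v)$ for the in-degree in $\mathcal H$, and call $v$ a *source* if $\deg(v)=0$. Name the other vertices $1,\dots,N$ in topological order. For sources $s$ and non-sources $v$, set

$$X_s(t)=\tfrac12X_s(t-1)+\varepsilon_s(t),\qquad X_v(t)=\frac1{2\deg(v)}\sum_{u\to v\text{ in }\mathcal H}X_u(t-1)+\varepsilon_v(t).$$

Take $\operatorname{Var}\varepsilon_s=3/4$ and $\operatorname{Var}\varepsilon_v=d_v$, where the parameters $d_v$ are drawn independently and uniformly from $[1,2]$.

The model is stable, and sources have variance one. By induction, every variance is at most $3$, and the parent term of a non-source has variance at most $3/4$. Below, covariances are computed for fixed $d$, and $\mathbb E$ averages over $d$.

*Step 2: a recursion.* Fix a connected triple $(i,j,K)$. For $0\le u\le N$, let $K_{\le u}$ consist of the sources in $K$ together with $K\cap\{1,\dots,u\}$. Let $X^{(u)}$ be the snapshot obtained by setting the innovations of $u+1,\dots,N$ to zero. It agrees with $X$ on $K_{\le u}$. Put

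$$A^{(u)}=\operatorname{Cov}\big(X^{(u)}\mid X_{K_{\le u}}\big).$$

This matrix depends only on $d_1,\dots,d_u$, and $A^{(N)}_{ij}=\operatorname{Cov}(X_i,X_j\mid X_K)$.

Say that distinct $x,y\notin K_{\le u}$ are *$u$-linked* if $\widehat{\mathcal G}$ has an $x$–$y$ path with interior in $K_{\le u}$. If they are not, the covariance of $X^{(u)}$ on $K_{\le u}\cup\{x,y\}$ is block diagonal with $x$ and $y$ in different blocks. In that case $A^{(u)}_{xy}=0$.

The difference $X^{(u)}-X^{(u-1)}$ is independent of $X^{(u-1)}$. Its coordinate $u$ is $\varepsilon_u(0)$. Its coordinates at proper descendants of $u$ involve only $\varepsilon_u(t)$ with $t<0$, and its other coordinates vanish. Its covariance is therefore $d_u(e_ue_u^\top+B^{(u)})$, where $B^{(u)}$ is deterministic and supported on pairs of proper descendants of $u$.

If $u\in K$, we also condition on $X_u$. For distinct $x,y\notin K_{\le u}$ we obtain

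$$A^{(u)}_{xy}=A^{(u-1)}_{xy}+d_uB^{(u)}_{xy}-\mathbf 1\{u\in K\}\frac{A^{(u-1)}_{xu}A^{(u-1)}_{uy}}{A^{(u-1)}_{uu}+d_u},\qquad0\le A^{(u-1)}_{uu}\le\tfrac34.\tag{6}$$

*Step 3: choosing the path.* Give each source weight $1$ and each non-source $v$ weight $(n+1)^v$. Among the $i$–$j$ paths of $\widehat{\mathcal G}$ with interior in $K$, let $P$ have the least total interior weight.

Then $P$ is chordless. It has no interior source, because the two neighbours of such a source would be adjacent. Let $P_u$ be the sequence obtained from $P$ by deleting the vertices in $K_{\le u}$. Thus $P_0=P$ and $P_N=(i,j)$. We claim that

$$\text{any two }u\text{-linked vertices of }P_u\text{ are consecutive in }P_u.\tag{7}$$

Otherwise the part of $P$ between them contains a vertex of weight at least $(n+1)^{u+1}$. The whole of $K_{\le u}$ weighs at most $n(n+1)^u$. Rerouting through $K_{\le u}$ and erasing loops would then give a lighter path. This proves (7).

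Define

$$\Pi_u=\prod_{x,y\text{ consecutive in }P_u}\big|A^{(u)}_{xy}\big|,$$

so that $\Pi_N=|\operatorname{Cov}(X_i,X_j\mid X_K)|$.

*Step 4: the initial value.* Let $u\to v$ be an edge of $\mathcal H$. Neither $v$ nor any other parent of $v$ in $\mathcal H$ is an ancestor of $u$, because $\mathcal H$ is transitively reduced. Hence $|\mathrm{An}(v)|\ge|\mathrm{An}(u)|+\deg(v)$. For a directed path in $\mathcal H$ from a source to $x$, this gives

$$\prod_v4\deg(v)\le4^{\sum_v\deg(v)}\le4^{|\mathrm{An}(x)|},\tag{8}$$

where $v$ ranges over the non-source vertices of the path.

The variable $X^{(0)}_x$ is a sum over such paths. A path of length $k$ from $s$ contributes $X_s(-k)\prod_v(2\deg(v))^{-1}$. Distinct sources remain independent given $X_{K_{\le0}}$, and

$$\operatorname{Cov}\big(X_s(-k),X_s(-l)\mid X_{K_{\le0}}\big)=2^{-|k-l|}-\mathbf 1\{s\in K\}\,2^{-k-l}\ge0.$$

This covariance is at least $2^{-k-l}$ if $s\notin K$ or if $k,l\ge1$.

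Consecutive vertices $x,y$ of $P$ have a common source ancestor $s$. If $s\in K$, then $s$ is not on $P$, so the paths from $s$ to $x$ and $y$ have positive length. Keeping one pair of paths and using (8) gives $A^{(0)}_{xy}\ge4^{-|\mathrm{An}(x)|-|\mathrm{An}(y)|}$. By Lemma 12,

$$\Pi_0\ge4^{-4n}.$$

*Step 5: one step costs a constant.* By Lemma 12, at most two vertices of $P$ descend from $u$. So the second term of (6) affects at most one consecutive pair of $P_u$.

Suppose that $u\in K$. Any two vertices $x$ of $P_u$ with $A^{(u-1)}_{xu}\ne0$ are $u$-linked through $u$. By (7), there are at most two such vertices. So the third term of (6) also affects at most one pair.

Assume $\Pi_{u-1}>0$. If $u$ is an interior vertex of $P$, with neighbours $x,y$ in $P_{u-1}$, then the pair affected by the third term is $(x,y)$. Its factor $|A^{(u)}_{xy}|$ in $\Pi_u$ replaces $|A^{(u-1)}_{xu}A^{(u-1)}_{uy}|$ in $\Pi_{u-1}$. In all other cases, a factor $|A^{(u)}_{xy}|$ replaces $|A^{(u-1)}_{xy}|$.

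Hence $\Pi_u/\Pi_{u-1}$ is a product of at most two ratios of the form

$$\frac1\lambda\Big|\alpha+\beta d_u-\frac\gamma{\mu+d_u}\Big|,\qquad\lambda\in\{|\alpha|,|\gamma|\},\quad\lambda>0,\quad\mu\in[0,1],$$

whose coefficients are determined by $d_1,\dots,d_{u-1}$. Lemma 15 and Cauchy–Schwarz give

$$\mathbb E\big[\Pi_u^{-1/8}\mid d_1,\dots,d_{u-1}\big]\le C_0\,\Pi_{u-1}^{-1/8}.$$

By induction, all $\Pi_u$ are positive almost surely, and $\mathbb E\,\Pi_N^{-1/8}\le(2C_0)^n$.

*Step 6: all triples at once.* There are at most $n^22^n\le8^n$ connected triples. Summing the last bound over them shows that some choice of $d$ satisfies

$$|\operatorname{Cov}(X_i,X_j\mid X_K)|\ge(16C_0)^{-8n}$$

for all of them. The variances are at most $3$, so $|\rho(i,j\mid K)|$ is at least a third of this.

The residuals of $X_i$ and $X_j$ given $X_K$ have equal signs with probability $1/2+\arcsin(\rho)/\pi$. Under the comparison law this probability is $1/2$. Hence $\Delta(i,j\mid K)\ge|\rho|/\pi$, which proves part 1.

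*Step 7: graphs with feedback.* In each strongly connected component of $\mathcal G$, choose a root $r$, a spanning tree directed towards $r$, and a spanning tree directed away from $r$. Define a graph $\mathcal G'$ on $\mathcal V\times\{0,1\}$ with all self-loops and the following edges:

- $(u,0)\to(v,0)$ for each edge $u\to v$ of an inward tree;
- $(r,0)\to(r,1)$ for each root $r$;
- $(u,1)\to(v,1)$ for each edge $u\to v$ of an outward tree;
- $(u,1)\to(v,0)$ for each edge $u\to v$ between different components.

The only directed cycles of $\mathcal G'$ are self-loops, and every edge of $\mathcal G'$ projects to an edge of $\mathcal G$. If $u\in\mathrm{An}(v)$, then $(u,0)$ is an ancestor of $(v,1)$. By (1), a connected triple $(i,j,K)$ of $\mathcal G$ therefore gives the connected triple $((i,1),(j,1),K\times\{0,1\})$ of $\mathcal G'$.

Apply part 1 to $\mathcal G'$ and set $X_v=(X_{(v,0)},X_{(v,1)})$. This process belongs to $\mathcal N_2(\mathcal G)$. Discarding one coordinate of $X_i$ and one of $X_j$ cannot increase $\Delta$. So the margin is at least the bound of part 1 for $2n$ vertices, and doubling $C$ proves part 2. ∎
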